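# Critical bandwidths of ANOVA-compatible kernels for polynomial models with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based sensitivity indices assess the ANOVA functionals of a model through a kernel, which is ANOVA compatible when first-order indices do not exceed total indices. For $n$ unbounded outputs with total variance $\sigma^2$, existing rules take the bandwidth to be a fixed multiple of $\sigma$ (Gaussian kernel) or of $\sqrt n\,\sigma$ (Laplacian kernel). We determine how large this multiple must be to cover all polynomial models of degree at most $D$ in Gaussian inputs, uniformly in the numbers of inputs and outputs. It is i) $\exp(D+O(\sqrt{D\log D}))$ for the Gaussian and Cauchy kernels, and ii) $4^D$, up to a power of $D$, for the Laplacian kernel. For the first two kernels, the multiple $e^{(1-\epsilon)D}$ still allows the ratio of the first-order index to the total index to be exponentially large in $D$. For each fixed square-integrable model, we also give explicit bandwidths at which all three kernels are ANOVA compatible, although the Laplacian kernel is never concave.

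## 1. Introduction

In uncertainty quantification, inputs are commonly ranked by their first-order and total Sobol' indices [2]. The total index adds the interactions to the main effect, so it is the larger of the two. Several kernel methods extend these indices beyond the variance, including decompositions of the maximum mean discrepancy [3] and monotone indices based on the Hilbert–Schmidt independence criterion [4]; see also [5]. Those methods embed conditional or joint distributions of the output.

Lamboni [1] applies the kernel to the ANOVA functionals (AFs) themselves. The inequality between the first-order and total indices then becomes a requirement on the kernel, called ANOVA compatibility. It holds for convex and for concave kernels ([1], Lemma 4). To include the Gaussian kernel $e^{-\alpha\|r-r'\|_2^2}$ and the Laplacian kernel $e^{-\beta\|r-r'\|_1}$ when the outputs $Y\in\mathbb R^n$ are unbounded, Section 7 of [1] asks for concavity with high probability. With the tolerances suggested there, this gives the rules

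$$\alpha\le\frac1{4\sigma^2},\qquad \beta\le\frac1{\sqrt{2n}\,\sigma},\qquad \sigma^2:=\operatorname{Tr}\mathbb V[Y].\tag{1}$$

They are illustrated in [1] on a polynomial model with Gaussian inputs. However, i) concavity with high probability does not imply an inequality between expectations, and ii) the Laplacian kernel is not concave for any $\beta$, since $e^{-\beta|x|}$ is strictly convex on each half-line. The concavity argument in [1] replaces an exponential by its linear approximation. To our knowledge, neither a sufficient nor a necessary bandwidth has been established for unbounded outputs.

We ask how far rules of the form (1) can be taken for polynomial chaos models, a standard class of surrogates in sensitivity analysis [6]. For degree at most $D$ and Gaussian inputs, we prove that the largest parameters guaranteeing ANOVA compatibility are

$$\alpha=\frac{e^{-2D+O(\sqrt{D\log D})}}{\sigma^2},\qquad \beta=\frac{4^{-D+O(\log D)}}{\sqrt n\,\sigma}\qquad(D\to\infty).$$

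Thus (1) has the correct dependence on $\sigma$ and $n$, and the number of inputs does not enter. An exponential dependence on the degree is unavoidable, and its base differs between the two kernels.

Section 2 recalls the indices and introduces the kernels. Section 3 gives sufficient bandwidths for any square-integrable model. Section 4 contains the matching upper and lower bounds for polynomial models. A low-degree example is treated in Section 5, and Section 6 concludes. Proofs are in the appendices.

## General notations

We use $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual norms on $\mathbb R^n$, and $\|V\|_{L^p}:=(\mathbb E|V|^p)^{1/p}$ for $p>0$. Primed random vectors form an independent copy of the unprimed ones, and $\Delta V:=V-V'$. The positive constants $c,C$ may change from line to line. They depend at most on the type of kernel.

## 2. ANOVA functionals and ANOVA-compatible kernels

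### 2.1. Kernel-based sensitivity indices

As in [1], write $Y=g(X_u,Z)\in\mathbb R^n$. Here $X_u$ contains the inputs of interest, and $Z$ contains the other inputs or the innovations of a dependency model. We assume that

(A1) $X_u$ and $Z$ are independent, and $0<\sigma^2<\infty$.

The first-order and total AFs are

$$G^{fo}_u:=\mathbb E[Y\mid X_u]-\mathbb E[Y],\qquad G^{tot}_u:=Y-\mathbb E[Y\mid Z].$$

With $\mathcal D_k(G):=|\mathbb E[k(G,G')]-k(0,0)|$, the indices of [1] are

$$S^k_u:=\frac{\mathcal D_k(G^{fo}_u)}{\mathcal D_k(Y-\mathbb E Y)},\qquad S^k_{T_u}:=\frac{\mathcal D_k(G^{tot}_u)}{\mathcal D_k(Y-\mathbb E Y)}.$$

Raising them to a positive power, as is allowed in [1], does not change their order.

**Definition 1** ([1]). A kernel $k$ is *ANOVA compatible* for a model if $S^k_u\le S^k_{T_u}$ for every subset $u$ of inputs.

### 2.2. Kernels and bandwidths

We consider kernels $k(r,r')=1-\psi((r-r')/\ell)$ with bandwidth $\ell>0$.

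**Definition 2.** (i) The kernel is *smooth radial* if

$$\psi(x)=\int_0^\infty\big(1-e^{-t\|x\|_2^2}\big)\,\nu(dt)$$

for a probability measure $\nu$ on $(0,\infty)$ with finite mean $\bar t$. Its *relative bandwidth* is $\lambda:=\ell/\sigma$.

(ii) The *Laplacian kernel* corresponds to $\psi(x)=1-e^{-\|x\|_1}$. Its *relative bandwidth* is $\lambda:=\ell/(\sqrt n\,\sigma)$.

The Gaussian kernel ($\nu=\delta_1$), the Cauchy kernel ($\nu$ exponential) and the Matérn kernels of smoothness greater than one are smooth radial. The rules (1) read $\lambda\ge2$ and $\lambda\ge\sqrt2$, respectively.

Since $\psi$ vanishes only at zero, $\mathcal D_k(G^{tot}_u)=0$ forces $G^{tot}_u=0$. ANOVA compatibility is therefore the property that decides whether these kernels are importance-measure kernels in the sense of [1].

## 3. Sufficient bandwidths for square-integrable models

In this section, concavity of the kernel is replaced by a condition on the interactions. Consider random vectors $M,G$ in $\mathbb R^n$ such that

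(A2) $\mathbb E[G]=0$, $\mathbb E\|G\|_2^2\le\sigma^2$ and $\mathbb E[G\mid M]=M$,

and put $R:=G-M$. Under (A1), the pair $(M,G)=(G^{fo}_u,G^{tot}_u)$ satisfies (A2), and $R$ is the interaction between $X_u$ and $Z$.

**Theorem 1.** *Assume (A2). Then $\mathcal D_k(M)\le\mathcal D_k(G)$ in each of the following cases.*

*(i) The kernel is smooth radial and $\lambda\ge C_\nu/\sqrt\tau$, where $\tau>0$ satisfies*

$$\mathbb P(A)\le\tau\ \Longrightarrow\ \mathbb E\big[\|\Delta R\|_2^2\,\mathbf 1_A\big]\le\tfrac12\,\mathbb E\|\Delta R\|_2^2\tag{2}$$

*for every event $A$. The constant $C_\nu$ depends only on $\nu$, and one may take $C_\nu=5$ for the Gaussian kernel.*

*(ii) The kernel is Laplacian and $\lambda\ge C\Lambda(1+\log\Lambda)^{3/2}$, where $C$ is an absolute constant and $\Lambda\ge1$ satisfies*

$$\|R_i\|_{L^2}^2\le\Lambda\,\|R_i\|_{L^{4/5}}^2,\qquad i=1,\dots,n.\tag{3}$$

*Proof.* See Appendix A. □

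Such $\tau$ and $\Lambda$ exist for every square-integrable model. If $\kappa:=\mathbb E\|\Delta R\|_2^4/(\mathbb E\|\Delta R\|_2^2)^2$ is finite, the Cauchy–Schwarz inequality allows $\tau=1/(4\kappa)$. The Gaussian rule then becomes $\alpha\le1/(100\,\kappa\,\sigma^2)$. Point (ii) justifies the use of the Laplacian kernel without any concavity.

## 4. Critical bandwidths for polynomial models

We now assume that

(A3) $X_u$ and $Z$ are independent standard Gaussian vectors of arbitrary dimensions, and $g$ is a non-constant $\mathbb R^n$-valued polynomial of total degree at most $D$.

After an affine change of variables, (A3) covers polynomials of correlated Gaussian inputs with the linear dependency models used in [1].

**Definition 3.** Let $\rho_{D,n}(\lambda)$ be the supremum of $S^k_u/S^k_{T_u}$ at relative bandwidth $\lambda$, over all models satisfying (A3) with $G^{tot}_u\ne0$. The *critical bandwidth* is

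$$\lambda^*_{D,n}:=\inf\{\lambda>0:\ \rho_{D,n}(\lambda)=1\}.$$

Additive models show that $\rho_{D,n}\ge1$. Moreover, $\rho_{D,n}$ is nonincreasing. Indeed, adding a multiple of $Z_1$ to one output leaves both AFs of $X_u$ unchanged and raises $\sigma$ to any larger value. A ratio attained at $\lambda$ is therefore attained at every smaller relative bandwidth. Hence compatibility holds throughout the class above $\lambda^*_{D,n}$, and fails for some model below it.

### 4.1. Smooth radial kernels

**Theorem 2.** *Let $k$ be smooth radial and $D,n\ge1$.*

*(i) If $\lambda\ge C_\nu\exp(D+D^{1/3})$, then $\rho_{D,n}(\lambda)=1$.*

*(ii) If $0<\epsilon<1$ and $\lambda\le e^{(1-\epsilon)D}$, then*

$$\rho_{D,n}(\lambda)\ge\frac cD\exp(c\,\epsilon^2D).$$

*Two inputs and one non-zero output suffice for this bound.*

*Consequently, $\log\lambda^*_{D,n}=D+O(\sqrt{D\log D})$ as $D\to\infty$, uniformly in $n$.*

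*Proof.* See Appendix C. □

The base $e$ is the same for all smooth radial kernels, so replacing the Gaussian kernel by a heavier-tailed member of this family does not improve it. The base also persists for two common bounded input distributions.

**Corollary 1.** *The bounds of Theorem 2 remain valid when the Gaussian inputs in (A3) are replaced by independent uniform inputs on $[-1,1]$, or on $\{-1,1\}$. The lower bound then uses two groups of inputs.*

*Proof.* See Appendix D. □

### 4.2. Laplacian kernel

To apply Theorem 1 (ii), we need an auxiliary moment comparison. Inequalities of this type are studied in [7, 8], and we claim no novelty for this one. A proof is included because the value of the base matters.

**Lemma 1.** *If $P$ is a real polynomial of degree at most $D$ in a standard Gaussian vector, then $\|P\|_{L^2}\le2^D\|P\|_{L^{4/5}}$.*

*Proof.* See Appendix E. □

**Theorem 3.** *Let $k$ be the Laplacian kernel. There are absolute constants $c,C,D_0$ such that, for every $n\ge1$,*

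*(i) $\lambda^*_{D,n}\le C\,D^{3/2}\,4^D$ for all $D\ge1$;*

*(ii) $\lambda^*_{D,n}\ge c\,D^{-1/2}\,4^D$ for all $D\ge D_0$, and two inputs suffice;*

*(iii) $\rho_{D,n}(\lambda)\le(1-2^D/\lambda)^{-1}$ for all $D\ge1$ and $\lambda>2^D$.*

*Proof.* See Appendix F. □

Exact compatibility thus requires an exponentially larger bandwidth for the Laplacian kernel than for the Gaussian one. By Point (iii), the violations just below the Laplacian threshold are small in relative terms, unlike those of Theorem 2 (ii).

**Remark 1.** For $w\subseteq u$, the pairs $(G^{fo}_w,G^{fo}_u)$ and $(G^{fo}_u,Y-\mathbb EY)$ also satisfy (A2), with $R$ a polynomial of degree at most $D$. Under (A3), the proofs of Theorems 2 (i) and 3 (i) therefore also give $S^k_w\le S^k_u\le1$ at the same bandwidths. We make no claim about monotonicity of the total indices in $u$.

## 5. Analytical example

Our lower bounds are informative for large $D$, but the Gaussian rule in (1) already fails in degree four. Let $X_1,X_2$ be independent standard Gaussian inputs, let $N$ be odd, and take

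$$Y=X_1+\delta X_1^NX_2.$$

Then $G^{fo}_1=X_1$ and $G^{tot}_1=Y$, so $S^k_{T_1}=1$. For the Gaussian kernel with relative bandwidth $\lambda$, a Taylor expansion as $\delta\to0$ gives

$$\mathcal D_k(G^{tot}_1)-\mathcal D_k(G^{fo}_1)=-\delta^2\,\mathbb E\big[X_1^{2N}\phi''(X_1)\big]+o(\delta^2),\qquad \phi(x):=\mathbb E\,e^{-(x-X_1)^2/\lambda^2}.$$

The function $\phi$ is a positive multiple of $e^{-bx^2}$ with $b=1/(\lambda^2+2)$. The expectation therefore has the sign of $2b(2N+1)/(1+2b)-1$, which is positive exactly when $\lambda^2<4N-2$. In particular, $N=3$ and $\alpha=1/(4\sigma^2)$ give $S^k_1>S^k_{T_1}=1$ for all small $\delta\ne0$.

## 6. Conclusion

Smooth radial and Laplacian kernels are ANOVA compatible for every square-integrable model once the bandwidth is large enough, but no fixed relative bandwidth serves all models. For polynomials of degree $D$ in Gaussian inputs, the critical bandwidths grow exponentially, with bases exactly $e$ and $4$. These are worst-case values. For a particular model, Theorem 1 can give a much smaller bandwidth from the moments of its interactions. The exact subexponential factors, and the Laplacian threshold for uniform inputs, are not determined here.

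## Appendix A. Proof of Theorem 1

Dividing $M$, $G$ and $\sigma$ by $\ell$, we may take $\ell=1$. Put

$$\Gamma:=\mathcal D_k(G)-\mathcal D_k(M)=\mathbb E[\psi(\Delta G)-\psi(\Delta M)].$$

By (A2), $\mathbb E[\Delta R\mid M,M']=0$.

**Point (i).** The Hessian of $\psi$ at $x$ is at least $h(\|x\|_2)I$, where

$$h(r):=\int2t(1-2tr^2)e^{-tr^2}\nu(dt).$$

As $(1-2y)e^{-y}\ge-2e^{-3/2}>-1/2$ for $y\ge0$, we have $h\ge-\bar t$. The function $h$ is continuous and $h(0)=2\bar t$, so $h\ge\bar t$ on some interval $[0,r_0]$. For the Gaussian kernel, $r_0=2/5$ works. Set $C_\nu:=2/r_0$.

The event $A:=\{\max(\|\Delta M\|_2,\|\Delta G\|_2)>r_0\}$ has probability at most $4\sigma^2/r_0^2\le\tau$. Taylor's formula on the segment from $\Delta M$ to $\Delta G$ gives

$$\psi(\Delta G)-\psi(\Delta M)\ge\langle\nabla\psi(\Delta M),\Delta R\rangle+\frac{\bar t}2\|\Delta R\|_2^2\,(1-2\cdot\mathbf 1_A).$$

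The linear term has mean zero, and (2) yields $\Gamma\ge0$.

**Point (ii).** Let $\sigma_i^2:=\mathbb EG_i^2$, and discard the components with $\sigma_i=0$. Put $s:=\sum_i\sigma_i\le\sqrt n\,\sigma=1/\lambda<1$.

First, we isolate the gain produced by the kink of the kernel. For $a,b\ge0$,

$$e^{-a}-e^{-b}\ge e^{-a}(b-a)-\tfrac12(b-a)^2.$$

Take $a=\|\Delta M\|_1$ and $b=\|\Delta G\|_1$. The Cauchy–Schwarz inequality gives

$$\tfrac12\mathbb E(b-a)^2\le\tfrac12\mathbb E\|\Delta R\|_1^2\le s\sum_i\mathbb ER_i^2/\sigma_i.$$

With $\varepsilon_i:=\operatorname{sign}(\Delta M_i)$ and $\operatorname{sign}(0)=0$, we have

$$b-a=\sum_i(\varepsilon_i\Delta R_i+B_i),\qquad B_i:=|\Delta G_i|-\varepsilon_i\Delta G_i\ge0,$$

and $\mathbb E[e^{-a}\varepsilon_i\Delta R_i]=0$. Let $I_i$ be the closed interval with endpoints $M_i$ and $M_i+R_i/2$. By Jensen's inequality,

$$\mathbb E[B_i\mid M,G,M']\ge|G_i-M_i'|-\varepsilon_i(G_i-M_i')\ge|R_i|\,\mathbf 1\{M_i'\in I_i\}.$$

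Indeed, the middle term equals $|R_i|$ if $M_i'=M_i$, and equals $2|G_i-M_i'|\ge|R_i|$ elsewhere on $I_i$.

Define the measure $\mu_i:=\mathbb P(M_i\in\cdot\,,\ \|M\|_1\le1)$ and the weight

$$W_i:=\frac{\sigma_i\,\mu_i(I_i)}{|R_i|}\,\mathbf 1\{\|M\|_1\le1\},$$

with $W_i:=1$ when $R_i=0$. Since $e^{-a}\ge e^{-2}$ when $\|M\|_1,\|M'\|_1\le1$, we obtain

$$\Gamma\ge\sum_i\frac1{\sigma_i}\Big(e^{-2}\,\mathbb E[R_i^2W_i]-s\,\mathbb ER_i^2\Big).\tag{4}$$

Second, we show that

$$\mathbb P(W_i<t)\le s^2+10\,t^{2/3},\qquad0<t\le1,\tag{5}$$

by the covering argument of the Hardy–Littlewood maximal inequality. Let $L:=t^{-1/3}$. The events $\{\|M\|_1>1\}$ and $\{\max(|M_i|,|G_i|)>L\sigma_i\}$ have probabilities at most $s^2$ and $2/L^2$. Outside them, $W_i<t$ implies $M_i\in U$, where $U$ is the union of all non-degenerate closed intervals $I\subseteq[-L\sigma_i,L\sigma_i]$ with $\mu_i(I)\le2t|I|/\sigma_i$.

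Countably many of these intervals cover $U$. Any finite subfamily can be thinned, without changing its union, so that no point is covered more than twice. Hence $\mu_i(U)\le(2t/\sigma_i)\cdot4L\sigma_i=8Lt$, which proves (5).

Finally, (5) gives $\mathbb P(W_i<s^3)\le11s^2$ and

$$\mathbb E\big[W_i^{-2/3}\mathbf 1\{W_i\ge s^3\}\big]\le1+\int_1^{s^{-2}}\Big(s^2+\frac{10}y\Big)dy\le H:=2+20\log\frac1s.$$

By (3) and Hölder's inequality on each of the events $\{W_i<s^3\}$ and $\{W_i\ge s^3\}$,

$$\big(\mathbb ER_i^2/\Lambda\big)^{2/5}\le\mathbb E|R_i|^{4/5}\le(\mathbb ER_i^2)^{2/5}(11s^2)^{3/5}+\big(\mathbb E[R_i^2W_i]\big)^{2/5}H^{3/5}.$$

For $C$ large enough, the condition $1/s\ge C\Lambda(1+\log\Lambda)^{3/2}$ implies

$$(11s^2)^{3/5}\le\tfrac12\Lambda^{-2/5}\qquad\text{and}\qquad2^{5/2}e^2\Lambda\,sH^{3/2}\le1.$$

Thus $\mathbb E[R_i^2W_i]\ge2^{-5/2}\Lambda^{-1}H^{-3/2}\,\mathbb ER_i^2\ge e^2s\,\mathbb ER_i^2$, and (4) gives $\Gamma\ge0$. □

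## Appendix B. Estimates for Hermite polynomials

Let $X\sim\mathcal N(0,1)$, let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials, and let $b_j:=\binom{2j}j4^{-j}$. The following estimates are classical.

**Lemma 2.** *Let $N\ge1$.*

*(a) If $\deg P<D$, then $\|XP(X)\|_{L^2}\le2\sqrt D\,\|P(X)\|_{L^2}$.*

*(b) For $x\ge2\sqrt N$, we have $h_N(x)\ge N^{-1/4}e^{N-1/2}$ and $0<h_N'(x)/h_N(x)\le2N/x$.*

*(c) For $a\ge1$, we have $(2a-1)^N/(2\sqrt N)\le\mathbb E\,h_N(\sqrt aX)^2\le(2a-1)^N$.*

*(d) For all real $x$, we have $h_N(x)^2\le2e^{x^2/2}$.*

*Proof.* Point (a) follows from $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$.

For (b), the ratios $r_j:=\mathrm{He}_j(x)/\mathrm{He}_{j-1}(x)$ satisfy $r_1=x$ and $r_{j+1}=x-j/r_j$. Induction gives $r_j\ge x/2$ and $r_j\ge\sqrt N+\sqrt{N-j+1}$ for $j\le N$. The first bound controls $h_N'/h_N=N/r_N$. The second gives

$$\mathrm{He}_N(x)\ge N^{N/2}\exp\Big(N\int_0^1\log(1+\sqrt t)\,dt\Big)=(eN)^{N/2},$$

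and we conclude with $N!\le eN^{N+1/2}e^{-N}$.

For (c), Mehler's formula $\sum_jt^jh_j(y)^2=(1-t^2)^{-1/2}e^{ty^2/(1+t)}$ gives, for small $t>0$,

$$\sum_jt^j\,\mathbb E\,h_j(\sqrt aX)^2=(1-t)^{-1/2}\big(1-(2a-1)t\big)^{-1/2}.$$

The coefficient of $t^N$ is $\sum_jb_jb_{N-j}(2a-1)^j$. The bounds follow from $\sum_jb_jb_{N-j}=1$ and $b_N\ge1/(2\sqrt N)$.

Point (d) follows from Cramér's inequality $|h_N(x)|\le1.09\,e^{x^2/4}$ ([9], 22.14.17). □

## Appendix C. Proof of Theorem 2

**Point (i).** Gaussian hypercontractivity [10] gives

$$\|P\|_{L^p}\le(p-1)^{D/2}\|P\|_{L^2}\qquad(p\ge2,\ \deg P\le D).\tag{6}$$

We combine it with Hölder's inequality in the standard way (see [11], Chapter 9). The components of $\Delta R$ are polynomials of degree at most $D$. Taking $p=1+e^{2s}$ and summing over them,

$$\mathbb E\big[\|\Delta R\|_2^2\mathbf 1_A\big]\le e^{2sD}\,\mathbb P(A)^{\tanh s}\,\mathbb E\|\Delta R\|_2^2.$$

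Choose $s=D^{-1/3}$. As $\coth s\le1/s+s/3$, we have $(2sD+\log2)\coth s\le2D+2D^{1/3}$. Hence (2) holds with $\tau=\exp(-2D-2D^{1/3})$, and Theorem 1 (i) applies.

**Point (ii).** We build a main effect that rises steeply through the level $\ell$ on a rare event. We then multiply it by a factor of mean one that is usually tiny. The bounded kernel cannot register the occasional large values of this factor.

Since $\rho_{D,n}\ge1$, we may decrease $c$ and assume $\epsilon^2D\ge C_0$ for a large constant $C_0$. All outputs but the first are set to zero.

*The model.* Put $K:=\lfloor\epsilon D/4\rfloor$ and $J:=\lfloor K^2/(2400D)\rfloor$. Choose $N\in\{D-K-2J-1,\,D-K-2J\}$ with $N+K$ odd. Let $\theta:=2J/K$ and $\eta:=N\theta^2$. Then

$$J\ge1,\qquad N\ge D/2,\qquad\theta\le1,\qquad c\,\epsilon^2D\le\eta\le J/600.$$

Let $x_j:=2\sqrt N\cosh(j\theta)$ for $j=0,1,2$, and let $T_K$ be the Chebyshev polynomial of the first kind. With $X=X_u$ and $Z$ scalar, define

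$$P(x):=h_N(x)\,T_K(x/x_0),\qquad Q(z):=\frac{z^{2J}}{(2J-1)!!},\qquad Y:=P(X)Q(Z),\qquad\ell:=P(x_1).$$

The degree is at most $D$. As $P$ is odd and $\mathbb EQ(Z)=1$, we have $G^{fo}_u=P(X)$ and $G^{tot}_u=Y$. Both have symmetric distributions.

*The relative bandwidth.* Write $T_K(y)=2^{K-1}\prod_j(y-y_j)$ with $|y_j|\le1$. Lemma 2 (a) gives $\|P(X)\|_{L^2}\le(2+2\sqrt2)^K\le5^K$. Also, $\mathbb EQ(Z)^2=4^Jb_{2J}/b_J\le4^J$. Lemma 2 (b) and $T_K(\cosh\theta)=\cosh(2J)$ give

$$\ell\ge cD^{-1/4}e^{N+2J}.\tag{7}$$

Since $\epsilon D\ge\sqrt{C_0D}$, it follows that

$$\ell/\sigma\ge cD^{-1/4}e^{D-K}5^{-K}2^{-J}\ge cD^{-1/4}e^{D-3K}\ge e^{(1-\epsilon)D}.$$

*The two discrepancies.* Let $\mathcal T(V):=\mathbb E\min(1,V^2/\ell^2)$. On the real line, $\psi$ is an increasing concave function of $x^2$, so

$$\psi(1)\min(1,x^2)\le\psi(x)\le\max(1,\bar t)\min(1,x^2).$$

For symmetric $V$, we have $\mathbb P(|\Delta V|\ge|V|\mid V)\ge1/2$. Together with $(\Delta V)^2\le2V^2+2V'^2$, this gives $c\,\mathcal T(V)\le\mathcal D_k(V)\le C\,\mathcal T(V)$.

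The polynomial $P$ is positive and increasing on $[x_0,\infty)$, and $x_1^2/2\le2N+3\eta$. Therefore

$$\mathcal T(P(X))\ge p_1:=\mathbb P(|X|\ge x_1)\ge cD^{-1/2}e^{-2N-3\eta}.$$

We bound $\mathcal T(Y)$ on three events.

- On $\{|X|\le x_0\}$, we have $|P(X)|\le|h_N(X)|$. By (7), the contribution is at most $4^J/\ell^2\le C\sqrt D\,e^{-2N-2J}$.

- The event $\{|X|>x_2\}$ has probability at most $e^{-(x_2^2-x_1^2)/2}p_1\le e^{-6\eta}p_1$.

- The event $\{x_0<|X|\le x_2\}$ has probability at most $e^{-2N}$. On it, Lemma 2 (b) and $\log(x_2/x_1)\le3\theta^2/2$ give
$$\frac{|P(X)|}\ell\le\Big(\frac{x_2}{x_1}\Big)^{2N}\frac{\cosh4J}{\cosh2J}\le e^{3\eta+2J}\le e^{3J}.$$
Since $(2J-1)!!\ge(2J/e)^J$, we have $Q(Z)\le e^{-4J}$ unless $Z^2>2e^{-5}J$, which has probability at most $e^{-J/150}$. By independence, the contribution is at most $e^{-2N}(e^{-2J}+e^{-J/150})$.

Using $J/150\ge4\eta$, we conclude that

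$$\frac{S^k_{T_u}}{S^k_u}\le C\,\frac{\mathcal T(Y)}{p_1}\le Ce^{-6\eta}+CD\,e^{3\eta-J/150}\le CD\,e^{-\eta}.$$

Adding a multiple of $Z$ to $Y$ gives the same ratio at every smaller relative bandwidth, which proves Point (ii). The estimate of $\lambda^*_{D,n}$ follows by taking $\epsilon=C\sqrt{(\log D)/D}$ with $C$ large. □

## Appendix D. Proof of Corollary 1

The upper bound uses the Gaussian distribution only through (6). For both new distributions and $p\ge2$, multiplying the orthogonal polynomial of degree $j$ by $(p-1)^{-j/2}$ defines a contraction from $L^2$ to $L^p$. On $\{-1,1\}$, this is Bonami's theorem [12]. On $[-1,1]$, it is the corresponding theorem for spherical harmonics on $\mathbb S^2$ [13, 14], restricted to functions of one coordinate. Such contractions tensorize by Minkowski's inequality, which gives (6).

For the lower bound, replace $X$ and $Z$ in Appendix C by standardized sums over two disjoint groups of $m$ inputs. The degree does not increase. As $m\to\infty$, these sums converge to Gaussian variables in distribution and in all moments. Hence $\sigma$ converges, and both AFs converge in distribution. Since $\psi$ is bounded and continuous, the ratio of the indices converges to its Gaussian value. □

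## Appendix E. Proof of Lemma 1

Let $e^{i\Theta}$ follow the harmonic measure of the unit disc seen from $1/2$, and put $\xi:=\frac45\cos\Theta$. As $\mathbb E\cos2\Theta=1/4$, we have $\mathbb E\xi^2=2/5$.

For real vectors $x,y$, the map $z\mapsto z^DP\big(x+\frac25(z+1/z)y\big)$ is a polynomial, so the logarithm of its modulus is subharmonic. Evaluation at $z=1/2$ shows that $L:=\log\max(|P|,\delta)$, with $\delta>0$, satisfies

$$L(x+y)\le D\log2+\mathbb E\,L(x+\xi y).\tag{8}$$

Let $B$ be a standard Brownian motion independent of $\xi$. For an adapted drift $v$, write $V:=\int_0^1v_t\,dt$ and $\mathcal E:=\frac12\mathbb E\int_0^1\|v_t\|_2^2\,dt$. The Boué–Dupuis formula ([15]; [16], Theorem 9) states that, for measurable $F$ bounded below,

$$\log\mathbb E\,e^{F(B_1)}=\sup_v\ \mathbb E\Big[F(B_1+V)-\tfrac12\int_0^1\|v_t\|_2^2\,dt\Big].$$

As $L$ grows logarithmically, drifts with $\mathcal E=\infty$ may be discarded. Apply (8), and then the formula with $F=\frac45L$ and the drift $\xi v$, conditionally on $\xi$. This gives

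$$2\,\mathbb EL(B_1+V)-\mathcal E\le D\log4+\tfrac52\log\mathbb E\,e^{\frac45L(B_1)}+\big(\tfrac52\mathbb E\xi^2-1\big)\mathcal E.$$

The last term vanishes. The supremum of the left side over $v$ is $\log\mathbb E\,e^{2L(B_1)}$. Letting $\delta\to0$ completes the proof. □

## Appendix F. Proof of Theorem 3

**Point (i).** By Lemma 1, Theorem 1 (ii) applies with $\Lambda=4^D$.

**Point (ii).** It suffices to treat $n=1$. Indeed, the output $(Y,\dots,Y)$ with bandwidth $n\ell$ has the same indices and the same relative bandwidth as $Y$ with bandwidth $\ell$.

We place the interaction where the density of the main effect is very small. Let $N$ be the largest odd integer not exceeding $D-2$, and let $m:=(N+1)/2$. With $X=X_u$ and $Z$ scalar, define

$$P(x):=\int_0^x\sum_{j=0}^m\frac{(t^2/4)^j}{j!}\,dt,\qquad Q(x):=h_N\big(\sqrt{5/2}\,x\big),\qquad Y:=P(X)+\delta\,Q(X)Z.$$

The degree is at most $D$. Both $P$ and $Q$ are odd, so $G^{fo}_u=M:=P(X)$ and $G^{tot}_u=M+\delta V$, where $V:=Q(X)Z$. From $1\le P'(x)\le e^{x^2/4}$, we get

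$$|P(x)|\le\min(|x|,4/|x|)\,e^{x^2/4}\le2e^{x^2/4},\qquad\mathbb EM^2\le\frac{64}{3\sqrt{2\pi}}<9.\tag{9}$$

Moreover, $M$ has a bounded continuous density $p$, given by $p(P(x))=e^{-x^2/2}/(\sqrt{2\pi}\,P'(x))$.

First, we expand $\Gamma_\delta:=\mathcal D_k(M+\delta V)-\mathcal D_k(M)$ as $\delta\downarrow0$, with $\beta=1/\ell$ fixed. Write $1-e^{-\beta|x|}=\beta|x|-\chi(x)$, where $\chi$ is $C^2$ and $\chi''(x)=\beta^2e^{-\beta|x|}$. Dominated convergence gives

$$\delta^{-2}\,\mathbb E\big[\chi(\Delta M+\delta\Delta V)-\chi(\Delta M)\big]\longrightarrow\beta^2\,\mathbb E\big[Q(X)^2e^{-\beta|\Delta M|}\big].$$

Given $X,X'$, the variable $\Delta V$ is symmetric. Therefore

$$\mathbb E|\Delta M+\delta\Delta V|-\mathbb E|\Delta M|=\mathbb E\big(\delta|\Delta V|-|\Delta M|\big)_+\le2\,\mathbb E\big(2\delta|V|-|\Delta M|\big)_+.$$

Integrating over $M'$ with density $p$, the right side divided by $\delta^2$ tends to $8\,\mathbb E[V^2p(M)]=8I$, where

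$$I:=\frac1{2\pi}\int_{\mathbb R}\frac{Q(x)^2e^{-x^2}}{P'(x)}\,dx.$$

Using $e^{-y}\ge1-y$, we obtain

$$\limsup_{\delta\downarrow0}\frac{\Gamma_\delta}{\beta\delta^2}\le8I-\beta\,\mathbb EQ(X)^2+\beta^2\,\mathbb E\big[Q(X)^2|\Delta M|\big].\tag{10}$$

Second, we bound $I$ by an absolute constant $I_0$. Put $a:=\sqrt{2N}$, so that $a^2/4\le m$. A Poisson variable with mean at most the integer $m$ is at most $m$ with probability at least $1/2$. Thus $P'(x)\ge\frac12e^{x^2/4}$ on $[-a,a]$, and this interval contributes to $2\pi I$ at most

$$2\int_{\mathbb R}Q(x)^2e^{-5x^2/4}\,dx=4\sqrt{\pi/5}.$$

For $x\ge a$, Lemma 2 (b) gives $Q'(x)/Q(x)\le2N/x\le a$. With Lemma 2 (d),

$$Q(x)^2e^{-x^2}\le Q(a)^2e^{-a^2}e^{-(x-a)^2}\le2e^{a^2/4}e^{-(x-a)^2}\le4P'(x)\,e^{-(x-a)^2}.$$

The two tails therefore contribute at most $4\sqrt\pi$.

Finally, Lemma 2 (c) and (9) give $\mathbb EQ(X)^2\ge4^N/(2\sqrt N)$ and

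$$\mathbb E\big[Q(X)^2|\Delta M|\big]\le2\sqrt2\,\mathbb E\,h_N(\sqrt5X)^2+3\cdot4^N\le6\cdot9^N.$$

Choose $\beta:=2(8I_0+1)\sqrt N\,4^{-N}$. The right side of (10) is then at most $-1+CN(9/16)^N$, which is negative for $D\ge D_0$. For small $\delta>0$, we thus have $S^k_u>S^k_{T_u}$ and $\sigma\le3$. Hence $\lambda^*_{D,n}\ge1/(3\beta)\ge cD^{-1/2}4^D$.

**Point (iii).** Put $U:=\|\Delta G^{tot}_u\|_1/\ell$. By $1-e^{-y}\le y$ and Jensen's inequality, $\mathcal D_k(G^{fo}_u)\le\mathbb EU$. Minkowski's inequality gives $\|U\|_{L^2}\le\sqrt2/\lambda$. Combined with Lemma 1 for each component, it also gives $\|U\|_{L^2}\le2^D\,\mathbb EU$. Therefore

$$\mathcal D_k(G^{tot}_u)\ge\mathbb EU-\tfrac12\mathbb EU^2\ge(1-2^D/\lambda)\,\mathbb EU.\qquad\square$$
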